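\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{defi}{Definition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rema}{Remark}[section]
\newenvironment{dem}[1][Proof]{\par\noindent{\bf #1: }}{$\quad\Box$\par\medskip}
\newcommand{\UN}{\mathbf{1}}
\newcommand{\wto}{\stackrel{w}{\longrightarrow}}

\begin{document}
\title{Safety areas for epidemic spread: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}\\
Marr\'on and Tablar constructed safety areas for an epidemic driven by random transition kernels: regions, computed from the past, that the infection is unlikely to reach in one more step. They proved their main theorem through a functional central limit theorem for the empirical process of the radii of propagation. We show that it is enough to look at this process at one point. The proof takes a few lines and needs only the normal approximation to a sum of independent indicators, which we also prove. It removes a hypothesis on moduli of continuity and lowers the error probability from $\alpha$ to $\alpha/2$.

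\section{Introduction}

The distance that an infection travels in one period depends on chance, and also on circumstances, such as patterns of travel, that may persist for a long time. Marr\'on and Tablar \cite{mt} proposed a model with a separate source of randomness for each:
\begin{itemize}
\item[a)] an i.i.d.\ sequence $\xi=(\xi_i)$ with values in a Polish space, the noise;
\item[b)] a real-valued process $Y=(Y_i)$ independent of $\xi$, the environment, which need not be Markovian or stationary.
\end{itemize}

At time $n$ the infected population is distributed over the space of sites according to a probability measure $\mu_n$ with support $S_n$. The initial measure is deterministic, $S_0$ is compact, and
$$\mu_{n+1}(A)=\int \pi_{n+1}(A;s)\,\mu_n(ds).$$
The transition kernel $\pi_i$ is determined by $(\xi_i,Y_i)$, and the support of $\pi_i(\cdot\,;s)$ is the ball with center $s$ and radius $r_i=r(\xi_i,Y_i)$, for a positive measurable function $r$. A site at distance greater than $r_{n+1}$ from $S_n$ is therefore free of infection at time $n+1$. Past radii are observable: in $\mathbb{R}^d$, the diameter of the support grows by $2r_i$ at step $i$. So finding a safety area amounts to choosing, from $r_1,\dots,r_n$, a margin $\delta_{n+1}$ that a radius seldom exceeds.

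Our purpose is to simplify the proof of the main result of \cite{mt}, Theorem 2.3 there, which takes for $\delta_{n+1}$ an empirical quantile of the radii. The original proof, the only one we know of, controls the empirical distribution function at all points simultaneously. This calls for a functional limit theorem for non-identically distributed variables, of the kind studied by Shorack \cite{shorack}, and hence for an interpolation of the empirical process, fourth moment estimates, a maximal inequality and tightness. All of these can be omitted. If the margin is too small, then the empirical distribution function is too large at one point $q$, and this point is not random once $Y$ is given.

The reduction of a statement about a sample quantile to a count of observations below a population quantile is classical, and we claim no credit for it. The margin is a one-sided tolerance limit in the sense of Wilks \cite{wilks}. Vovk \cite[Proposition 2a]{vovk} uses the reduction for i.i.d.\ data, and Pournaderi \cite[Section 3]{pournaderi} uses it to avoid a uniform bound for weighted data. Closest to our argument is that of Einmahl and He \cite[Section 2]{eh}, who obtain confidence intervals for independent heterogeneous data by inverting a central limit theorem at a single quantile. What we add is the observation that this device, applied conditionally on $Y$, yields the whole theorem of \cite{mt}, although the constant in that theorem is defined by the supremum of a Gaussian process.

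We use the following notation:
\begin{itemize}
\item $A^\delta$ is the set of sites at distance at most $\delta$ from $A$.
\item $F_r^n(t)=\frac1n\sum_{i=1}^n\UN_{\{r_i\le t\}}$ is the empirical distribution function of the radii.
\item $P_y$ is the conditional probability given that the whole path of $Y$ is $y=(y_1,y_2,\dots)$.
\item $\wto$ is convergence in distribution, $\Phi$ is the standard normal distribution function, and $N(0,0)$ is the unit mass at $0$.
\end{itemize}

\section{Main results}

From here on only the radii matter, and the space of sites plays no role. Fix $\epsilon,\alpha\in(0,1)$, and put $F(t;x)=P(r(\xi_1,x)\le t)$. As in \cite{mt}, we suppose that each $F(\cdot\,;x)$ is continuous and that, almost surely,
\begin{equation}\label{mean}
\sqrt n\,\sup_{t\ge0}\Big|\frac1n\sum_{i=1}^nF(t;Y_i)-F(t)\Big|\longrightarrow0
\end{equation}
for some random distribution function $F$. Safety is measured with respect to this long-run law of the radii.

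\begin{defi}[{\cite[Definition 2.2]{mt}}]\label{safe}
The set $K_{n+1}=(S_n^{\delta_{n+1}})^c$ is called a safety area of level $(\epsilon,\alpha)$ when $\delta_{n+1}$ depends only on $r_1,\dots,r_n$ and the events
$$A_n=\{1-F(\delta_{n+1})>\epsilon\}$$
satisfy $\limsup_nP(A_n)\le\alpha$.
\end{defi}

For a constant $c>0$, consider the margin
\begin{equation}\label{margin}
\delta_{n+1}=\min\Big\{t>0:\ 1-F_r^n(t)<\epsilon-\frac c{\sqrt n}\Big\}.
\end{equation}
We always take $n>(c/\epsilon)^2$, so that the minimum exists and is one of $r_1,\dots,r_n$.

The constant chosen in \cite{mt} is defined through the limit covariance
\begin{equation}\label{cov}
G(s,t)=\lim_n\frac1n\sum_{i=1}^nF(s;Y_i)\big(1-F(t;Y_i)\big),\qquad s\le t.
\end{equation}
Its existence is hypothesis $ii)$ of \cite[Theorem 2.2]{mt}, and we assume it for almost every path. By (\ref{mean}) and (\ref{cov}), $F$ and $G$ are almost surely functions of $Y$. Let $U$ be a separable process which, given $Y$, is centered Gaussian with covariance $G$. If $G$ does not depend on the path, $U$ is simply a Gaussian process.

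Finally, let $T$ be any interval containing all the values of $r$. One may always take $T=\mathbb{R}^+$. In \cite{mt} the parameter interval of $U$ is written $[0,1]$; see Remark \ref{interval}.

We need one elementary case of the central limit theorem. Its proof is in the Appendix.

\begin{lem}\label{clt}
Let $B_1,B_2,\dots$ be independent indicators with means $p_1,p_2,\dots$. If $\frac1n\sum_{j=1}^np_j(1-p_j)\to\sigma^2\ge0$, then
$$\frac1{\sqrt n}\sum_{j=1}^n(B_j-p_j)\wto N(0,\sigma^2).$$
\end{lem}

The following is the theorem of Marr\'on and Tablar, with $\alpha/2$ in place of $\alpha$ in the conclusion.

\begin{theo}\label{main}
Let $\mathbb{C}_\alpha$ satisfy $P\big(\sup_{t\in T}|U(t)|\ge\mathbb{C}_\alpha\big)\le\alpha$, and define $\delta_{n+1}$ by {\rm(\ref{margin})} with $c=\mathbb{C}_\alpha$. Then $K_{n+1}=(S_n^{\delta_{n+1}})^c$ is a safety area of level $(\epsilon,\alpha/2)$, and hence of level $(\epsilon,\alpha)$.
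\end{theo}

\begin{dem}
Note that $c>0$, because $\alpha<1$, and that $\delta_{n+1}$ depends only on $r_1,\dots,r_n$.

Fix a path $y$ for which (\ref{mean}) and (\ref{cov}) hold. Under $P_y$ the radii $r_i=r(\xi_i,y_i)$ are independent, with distribution functions $F(\cdot\,;y_i)$, and $F$ is not random. Being a uniform limit of continuous functions, $F$ is continuous, so there is a smallest $q$ with $F(q)=1-\epsilon$. It lies in $T$, since outside $T$ the function $F$ equals $0$ or $1$.

On $A_n$ we have $F(\delta_{n+1})<F(q)$. Hence $\delta_{n+1}<q$, and by (\ref{margin}),
$$F_r^n(q)\ \ge\ F_r^n(\delta_{n+1})\ >\ F(q)+\frac c{\sqrt n}.$$
In other words,
\begin{equation}\label{key}
A_n\subset\{Z_n>c\},\qquad\mbox{where }\ Z_n=\sqrt n\,\big(F_r^n(q)-F(q)\big).
\end{equation}
By (\ref{mean}), and then by (\ref{cov}) and Lemma \ref{clt}, we have under $P_y$
\begin{equation}\label{normal}
Z_n=\frac1{\sqrt n}\sum_{i=1}^n\big(\UN_{\{r_i\le q\}}-F(q;y_i)\big)+o(1)\ \wto\ N\big(0,G(q,q)\big).
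\end{equation}
The limit is the law of $U(q)$ under $P_y$. It is symmetric and has no atom at $c>0$, so
$$\limsup_nP_y(A_n)\ \le\ P_y\big(U(q)>c\big)\ \le\ \frac12\,P_y\Big(\sup_{t\in T}|U(t)|\ge c\Big).$$
Integrate with respect to the law of $Y$. Fatou's lemma, applied to $1-P_y(A_n)$, gives $\limsup_nP(A_n)\le\alpha/2$.
\end{dem}

\begin{rema}
{\rm The hypothesis made in \cite{mt} on the averaged moduli of continuity of the functions $F(\cdot\,;y_i)$ serves there to obtain tightness, and we have not used it. Nor have we used any property of $Y$ beyond (\ref{mean}), (\ref{cov}) and its independence of $\xi$.}
\end{rema}

The inclusion (\ref{key}) is in fact an almost sure equality, so the same argument identifies the exact error probability.

\begin{cor}\label{exact}
For any $c>0$ in {\rm(\ref{margin})}, and with $q=q(Y)$ as above,
$$\lim_nP(A_n)=P\big(U(q)>c\big)\le1-\Phi\Big(\frac c{\sqrt{\epsilon(1-\epsilon)}}\Big),$$
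with equality when $r_i$ depends only on $\xi_i$. In particular, for $\alpha<1/2$ the explicit constant $c=\Phi^{-1}(1-\alpha)\sqrt{\epsilon(1-\epsilon)}$ gives a safety area of level $(\epsilon,\alpha)$.
\end{cor}

\begin{dem}
If $Z_n>c$, then $\delta_{n+1}\le q$ by (\ref{margin}). The event $\delta_{n+1}=q$ has $P_y$-probability zero, because $\delta_{n+1}$ is one of the radii and their laws are continuous. If $\delta_{n+1}<q$, then $A_n$ occurs, by the minimality of $q$. Together with (\ref{key}) and (\ref{normal}), this gives
$$P_y(A_n)=P_y(Z_n>c)\longrightarrow P_y\big(U(q)>c\big),$$
and we integrate by bounded convergence. Finally, (\ref{mean}), (\ref{cov}) and the concavity of $p(1-p)$ give $G(q,q)\le\epsilon(1-\epsilon)$, with equality when $F(\cdot\,;x)$ does not depend on $x$.
\end{dem}

The last inequality is the well-known fact that heterogeneity can only reduce the variance of an empirical distribution function; see \cite{eh} and the references there.

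\begin{rema}\label{interval}
{\rm In \cite{mt}, the variable written $\sup_{t\in[0,1]}|U(t)|$ is obtained as the limit in law of the supremum of the absolute empirical process over all of $\mathbb{R}^+$. It thus stands for the supremum over the whole range of the radii, which is what Theorem \ref{main} uses. The notation is literally correct if the radii lie in $[0,1]$, or after their range has been reparametrized by that interval.

It cannot be taken to mean that larger radii are ignored. Indeed, let the $r_i$ depend only on $\xi_i$ and be uniform on $(0,L)$. Then $U(t)=b(t/L)$ on $[0,L]$, with $b$ a Brownian bridge. The constant $c$ with $P(\sup_{t\in[0,1]}|U(t)|\ge c)=\alpha$ tends to $0$ as $L\to\infty$. By Corollary \ref{exact}, $\lim_nP(A_n)$ then tends to $1/2$, and so exceeds any given $\alpha<1/2$ when $L$ is large.}
\end{rema}

\section{Appendix}

For completeness we include the textbook argument by characteristic functions (see \cite[Sections 26 and 27]{billingsley}).

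\medskip
\begin{dem}[Proof of Lemma \ref{clt}]
Fix $u\in\mathbb{R}$. The variable $X_j=B_j-p_j$ has mean $0$ and variance $v_j=p_j(1-p_j)$, and $|X_j|\le1$. By Taylor's formula, uniformly in $j$,
$$E\,e^{\mathrm{i}uX_j/\sqrt n}=1-\frac{u^2v_j}{2n}+O(n^{-3/2})=\exp\Big(-\frac{u^2v_j}{2n}+O(n^{-3/2})\Big).$$
By independence, the characteristic function of $n^{-1/2}\sum_{j=1}^nX_j$ at $u$ is
$$\exp\Big(-\frac{u^2}{2n}\sum_{j=1}^nv_j+O(n^{-1/2})\Big)\longrightarrow e^{-\sigma^2u^2/2}.$$
The limit is the characteristic function of $N(0,\sigma^2)$, also when $\sigma=0$, and L\'evy's continuity theorem gives the convergence in distribution.
\end{dem}

\end{document}
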